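# Trading master size for iterations in scenario decomposition with a class of downside risk measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact solution of convex stochastic programs with $n$ variables, $N$ scenarios, and a risk constraint built from a certainty equivalent. The scenario decomposition algorithm of Rysz, Vinel, Krokhmal, and Pasiliao solves at most $N$ master problems, which may grow to $N$ scenario constraints. We give a randomized algorithm that keeps every master within a prescribed size $s$ and solves $O(n^2(N/s)\log^5N)$ masters in expectation, for any $s$ between a constant multiple of $n^2+n\log^3N$ and $N$. The losses are arbitrary convex functions, and the bound involves no accuracy or conditioning parameter. The masters aggregate deutilities of losses, and the deutility must be strictly increasing on the whole line, as it is for conditional value-at-risk (CVaR) and log-exponential measures. We also prove lower bounds for methods that access the objective and side constraints only through masters with $s$ linear aggregates of the losses. At a fixed confidence level $\alpha$, CVaR requires $\Omega(N/s)$ masters already for $n=2$, so for CVaR the algorithm is optimal up to logarithmic factors in every fixed dimension $n\ge2$. Higher-moment measures require $\Omega(N)$ masters for $n=3$ whenever $s\le\alpha N/4$.

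**Keywords:** Stochastic optimization, risk measures, certainty equivalent, conditional value-at-risk, scenario decomposition, randomized algorithms, iteration complexity.

## 1 Introduction and Motivation

A downside risk constraint over $N$ scenarios is usually modeled with one inequality per scenario. Decomposition methods replace this model by a sequence of *master problems* in which the inequalities are aggregated. The number of masters has to be judged together with their size, since a single master suffices if it may contain every inequality.

Rysz et al. (2015) developed such a method for risk measures defined by certainty equivalents. Each iteration gives the scenarios in the current loss tail their own constraints. Their main result (Theorem 3) is that, for convex data, an optimal solution or a proof of infeasibility is found within $N$ iterations. For conditional value-at-risk (CVaR) at level $\alpha$ with equiprobable scenarios, every master after the first has at least $(1-\alpha)N$ scenario constraints. We show below that more than $\alpha N$ iterations can occur.

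Related work mostly concerns linear models. Künzi-Bay and Mayer (2006) generate aggregated cuts for CVaR, and Espinoza and Moreno (2014) refine a scenario partition. Song and Luedtke (2015) give a finitely convergent partition method for two-stage programs and show that a small sufficient partition exists under simple recourse. Forcier and Leclère (2022) derive complexity bounds for partition methods on two-stage linear programs from a connection with the L-shaped method. The sampling algorithm of Clarkson (1995) does apply to arbitrary convex constraints. However, CVaR corresponds to $2^N$ aggregated cuts, for which its bound is $O(nN)$ subproblems. We know of no earlier bound sublinear in $N$ for exact solution with arbitrary convex losses and masters of size $o(N)$.

In this work we obtain such a bound for deutility functions that are strictly increasing on $\mathbb R$. For an absolute constant $c$ and any $s$ with $c(n^2+n\log^3N)\le s\le N$, our algorithm uses masters of size at most $s$, and their expected number is

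$$O\big(n^2(N/s)\log^5N\big).\tag{1}$$

For fixed $\alpha$ and large $N$, masters of size $(1-\alpha)N$ thus give $O(n^2\log^5N)$ iterations in place of $N$. In fixed dimension, both the size and the number of masters can be $\sqrt N$ up to logarithmic factors. For CVaR our constraints are linear aggregates of losses, as in Rysz et al. For other measures they aggregate deutilities.

We then consider all methods that learn the objective and side constraints only from masters with $s$ linear aggregates of losses. For CVaR with fixed $\alpha$, the factor $N/s$ in (1) is necessary. Higher-moment measures fall outside our assumption on the deutility, and for them the order $N$ cannot be improved when $s\le\alpha N/4$.

Several ingredients are known. We use the sampling lemma and reweighting algorithm of Clarkson (1995), the projections of Bregman (1967), and the two-level hashing of Fredman et al. (1984). Treating large coordinates exactly and small ones through their variance is standard in sketching (Charikar et al., 2004). Finite termination through steps of guaranteed length also underlies the ball-proximal method of Gruntkowska et al. (2025). The new step is Proposition 3, which shows that a small random master can stand in for an entire logarithmic-barrier ball of scenario weights.

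Section 2 introduces the risk measures and the problem. Section 3 presents the algorithm and its analysis, and Section 4 contains the lower bounds.

## 2 Downside Risk Measures and Weighted Certainty Equivalents

Let $\mathcal N=\{1,\dots,N\}$, $N\ge2$, index scenarios with probabilities $\pi_j>0$. Fix $\alpha\in(0,1)$ and put $\beta=(1-\alpha)^{-1}$. A deutility function $v$ defines the risk measure (Vinel and Krokhmal, 2015)

$$\rho(X)=\min_\eta\ \eta+\beta\,v^{-1}\big(\mathsf Ev((X-\eta)_+)\big).\tag{2}$$

We call a minimizer $\eta$ a *threshold* of $X$. In Sections 2 and 3 we assume the following.

**(U)** *The function $v:\mathbb R\to\mathbb R$ is strictly increasing and convex, $v(0)=0$, and the certainty equivalent $v^{-1}(\mathsf Ev(X))$ is convex in $X$ on every finite probability space.*

This is condition (U1) of Rysz et al., imposed on the whole line and without differentiability. It holds for CVaR, where $v(t)=t$, and for the log-exponential measures, where $v(t)=a^t-1$ with $a>1$. The higher-moment coherent risk (HMCR) measures of Krokhmal (2007) use $v(t)=t^p$, $p>1$, on $[0,\infty)$ only. This function has no extension satisfying (U), and we return to it in Section 4.

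### 2.1 The Stochastic Program and Its Relaxations

Let $C\subset\mathbb R^n$ be compact and convex. Let $g,X_1,\dots,X_N$ be convex and $h$ concave, all finite on $\mathbb R^n$. The problem is

$$\min\{g(\mathbf x):\ \mathbf x\in C,\ \rho(X(\mathbf x))\le h(\mathbf x)\}.\tag{3}$$

Write $\mathbf z=(\mathbf x,\eta)$ and $f_j(\mathbf z)=\pi_jv(X_j(\mathbf x)-\eta)$. For *weights* $\lambda\in[0,1]^N$, define

$$F_\lambda(\mathbf z)=\eta+\beta\,v^{-1}\big(\lambda^\top f(\mathbf z)\big)-h(\mathbf x).$$

Here $v^{-1}(\lambda^\top f)$ is the certainty equivalent of a loss that equals $X_j(\mathbf x)-\eta$ with probability $\lambda_j\pi_j$ and zero otherwise. Hence $F_\lambda$ is convex in $\mathbf z$. Its sign is that of

$$\lambda^\top f(\mathbf z)-v\big((h(\mathbf x)-\eta)/\beta\big),\tag{4}$$

which is affine in $\lambda$. Let $F=\max_\lambda F_\lambda$. Since $v(t)_+=v(t_+)$, problem (3) is equivalent to

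$$\min\{g(\mathbf x):\mathbf z\in Z,\ F(\mathbf z)\le0\},\qquad Z=\{\mathbf z:\mathbf x\in C,\ F_{\mathbf 0}(\mathbf z)\le0,\ F_{\mathbf 1}(\mathbf z)\le0\}.\tag{5}$$

The convex set $Z$ is compact. Indeed, $F_{\mathbf 0}\le0$ gives $\eta\le h(\mathbf x)$, while $F_{\mathbf 1}\le0$ and Jensen's inequality give $(\beta-1)\eta\ge\beta\,\mathsf EX(\mathbf x)-h(\mathbf x)$.

We compare points lexicographically by $(g(\mathbf x),\|\mathbf z\|^2)$, writing $\prec$ and $\preceq$. For each $\mathbf z^\circ$, the sets $\{\mathbf z\prec\mathbf z^\circ\}$ and $\{\mathbf z\preceq\mathbf z^\circ\}$ are convex. Every nonempty compact convex set has a unique least point, which we call *the solution* over that set. Masters are assumed to be solved exactly in this sense. Throughout, $d=n+2$.

The next statement is the sampling lemma (Clarkson, 1995; Gärtner and Welzl, 2001). We include a proof that covers degenerate and infeasible problems.

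**Proposition 1** *Let $R_1,\dots,R_{r+1}$ be independent draws from one distribution on a finite family of closed convex subsets of $\mathbb R^{n+1}$. The probability that the solution over $Z\cap R_1\cap\dots\cap R_r$ exists and lies outside $R_{r+1}$ is at most $d/(r+1)$.*

**Proof:** Fix the sets, and let $\mathbf z_i$ be the solution with $R_i$ omitted. Call $i$ critical if $\mathbf z_i$ exists and $\mathbf z_i\notin R_i$. By symmetry, it suffices to show that at most $d$ indices are critical.

Otherwise, Radon's theorem gives disjoint sets $I,J$ of critical indices and a point $\mathbf z$ in both $\operatorname{conv}\{\mathbf z_i:i\in I\}$ and $\operatorname{conv}\{\mathbf z_i:i\in J\}$. Each $R_l$ contains one of these hulls, so $\mathbf z$ lies in $Z$ and in every $R_l$. Let $\mathbf z_i$ be a greatest point among those indexed by $I$. Then $\mathbf z\preceq\mathbf z_i$, and uniqueness of the solution gives $\mathbf z_i=\mathbf z\in R_i$, a contradiction. □

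## 3 Randomized Scenario Decomposition Algorithm

The algorithm has an integer parameter $k\in[1,N]$ and maintains weights $\lambda\in[0,1]^N$. Put $\varepsilon=1/(11N)$ and $\varphi(t)=-\ln(t+\varepsilon)-\ln(1-t+\varepsilon)$. Changes of weights are measured by the Bregman divergence

$$D(\lambda',\lambda)=\sum_{j\in\mathcal N}\big[\varphi(\lambda'_j)-\varphi(\lambda_j)-\varphi'(\lambda_j)(\lambda'_j-\lambda_j)\big].$$

We first describe the master associated with a given $\lambda$. Let $\sigma_j\in\{0,1\}$ be an endpoint nearest to $\lambda_j$, and let $m_j=|\lambda_j-\sigma_j|$. Divide the scenarios into

$$\mathcal S=\{j:m_j<\varepsilon\}\quad\text{and}\quad\mathcal O=\mathcal N\setminus\mathcal S.$$

On $\mathcal S$ we use the family $\mathcal T$ of zero-one vectors that differ from $\sigma_{\mathcal S}$ in at most one coordinate. Thus $|\mathcal T|\le N+1$.

On $\mathcal O$ we write a new weight as $\lambda_j+(1-2\sigma_j)m_jy_j$ and call $y_j$ its *displacement*. The weight lies in $[0,1]$ exactly when $-1\le y_j\le U_j$, where $U_j=(1-m_j)/m_j\ge1$. Set

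$$\kappa=256k,\qquad q=\lceil\log_2(16\kappa)\rceil,\qquad G=\lceil\kappa/q\rceil,\qquad b=144q^2G.$$

Then $12\le q\le\kappa$ and $b\ge1728\kappa$. A *move* is one of the $2q+3$ admissible displacement vectors

$$\mathbf 0,\qquad u^l,\qquad-2^{-l}u^l\qquad(l=0,\dots,q),\qquad\text{where }u^l_j=\min\{2^l,U_j\}.$$

In particular, $\pm\mathbf 1$ are moves.

A random *scheme* $A$ assigns to each $j\in\mathcal O$ one of $G$ groups and $q$ labels from $\{1,\dots,144q^2\}$, all independently and uniformly. Selecting one of the $q$ labelings separately for each group partitions $\mathcal O$ into $b$ *cells*, some possibly empty. Selecting a move for each cell, applied to the scenarios of that cell, then gives a weight vector on $\mathcal O$. Let $\mathcal M(A)$ be the set of all weight vectors obtainable in this way, and let

$$R(A)=\{\mathbf z:\ F_{(\mu,\tau)}(\mathbf z)\le0\ \text{ for all }\mu\in\mathcal M(A),\ \tau\in\mathcal T\}.$$

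Given schemes $A_1,\dots,A_{3d}$ and a nonempty $\mathcal T'\subseteq\mathcal T$, the *master problem* is

$$\min\Big\{g(\mathbf x):\ \mathbf z\in Z,\ \ F_{(\mu,\tau)}(\mathbf z)\le0\ \text{ for all }\mu\in\textstyle\bigcup_i\mathcal M(A_i),\ \tau\in\mathcal T'\Big\}.\tag{6}$$

It is a relaxation of (5). The *size* of a formulation is its number of constraints and auxiliary variables, not counting $\mathbf x\in C$.

**Proposition 2** *Problem (6) has a convex formulation of size $O(nk\log^3(2k)+|\mathcal T'|)$.*

**Proof:** By (4), only the largest value of $(\mu,\tau)^\top f(\mathbf z)$ matters. It equals

$$\max_i\sum_{\text{groups of }A_i}\ \max_{\text{labelings}}\ \sum_{\text{cells }S}\ \max_{\text{moves}}\ \sum_{j\in S}\mu_jf_j(\mathbf z)\ +\ \max_{\tau\in\mathcal T'}\sum_{j\in\mathcal S}\tau_jf_j(\mathbf z).$$

Each maximum concerns a set $S$ of scenarios, and we omit it if $S$ is empty. Replace it by $\pi(S)v(w)$, where $w$ is a new variable and $\pi(S)=\sum_{j\in S}\pi_j$. For each alternative $E$ under this maximum, impose $w\ge v^{-1}(E/\pi(S))$. The right-hand side is a certainty equivalent, either of new variables or of the losses $X_j(\mathbf x)-\eta$ and zero. The constraint is therefore convex by (U), as is the resulting outer risk constraint. Monotonicity shows that the formulation is exact. Its size is $O(dGq^4+|\mathcal T'|)$, and $G\le2\kappa/q$. □

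For CVaR, each constraint of this formulation that involves losses bounds a nonnegative linear combination of the functions $X_j(\mathbf x)-\eta$.

The following result says that a point cut off by any weights near $\lambda$ is likely to be cut off by a random scheme.

**Proposition 3** *Fix $\lambda$ and $\mathbf z$. Suppose that $F_{\lambda'}(\mathbf z)>0$ for some $\lambda'\in[0,1]^N$ with $D(\lambda',\lambda)\le k$. Then $\mathsf P\{\mathbf z\notin R(A)\}\ge3/4$.*

**Proof:** Write $f=f(\mathbf z)$. By (4), it suffices to find $\mu\in\mathcal M(A)$ and $\tau\in\mathcal T$ with $(\mu,\tau)^\top f\ge\lambda'^\top f$.

Let $t_j=(1-2\sigma_j)(\lambda'_j-\lambda_j)/(m_j+\varepsilon)$. One logarithm in $\varphi$ contributes $t_j-\ln(1+t_j)$ to $D$, and the other contributes a nonnegative amount. Since $t-\ln(1+t)\ge\frac14\min\{t^2,|t|\}$ for $t>-1$,

$$\sum_{j\in\mathcal N}\min\{t_j^2,|t_j|\}\le4k.\tag{7}$$

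*Scenarios in $\mathcal S$.* By (7), $\sum_j|t_j|\le N+4k\le5N$. Hence

$$\sum_{j\in\mathcal S}|\lambda'_j-\sigma_j|\le\varepsilon\sum_{j\in\mathcal S}(1+2|t_j|)\le1.$$

Thus $\lambda'_{\mathcal S}\in\operatorname{conv}\mathcal T$, and some $\tau\in\mathcal T$ has $\tau^\top f_{\mathcal S}\ge\lambda_{\mathcal S}'^\top f_{\mathcal S}$.

*Scenarios in $\mathcal O$.* Let $y$ be the displacement of $\lambda'_{\mathcal O}$, and put $a_j=(1-2\sigma_j)m_jf_j$. We need the scheme to offer a displacement $\hat y$ with $a^\top\hat y\ge a^\top y$. Since $|y_j|\le2|t_j|$, inequality (7) gives

$$\sum_{j\in\mathcal O}\min\{y_j^2,|y_j|\}\le16k=\kappa/16.\tag{8}$$

We may replace $y_j$ by zero whenever $a_jy_j\le0$. Let $H_1=\{j:y_j>1\}$. Let $H_2$ consist of the $\kappa$ indices in $\mathcal O\setminus H_1$ with largest $|a_j|$, or of all of them if there are fewer. Put

$$H=H_1\cup H_2,\qquad L=\mathcal O\setminus H,\qquad\theta=\max_{j\in L}|a_j|,\qquad V=\|a_L\|_2,$$

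with $\theta=V=0$ if $L$ is empty. For $j\in H_2$ we have $|y_j|\le1$ and $|a_j|\ge\theta$, so $a_jy_j\le|a_j|-\theta+\theta|y_j|$. If $\theta>0$, then $|H_2|=\kappa$. By (8) and the Cauchy–Schwarz inequality,

$$a^\top y\le\sum_{j\in H_1}a_jy_j+\sum_{j\in H_2}|a_j|-\tfrac34\kappa\theta+\tfrac14V\sqrt\kappa.\tag{9}$$

*Separating $H$.* We have $|H|\le2\kappa$, so a group receives at most $2q$ members of $H$ in expectation. It receives $12q$ or more with probability at most $(e/6)^{12q}\le2^{-q}$. If it receives fewer, each labeling is injective on them with probability at least $1/2$, independently of the other labelings. Therefore, except with probability $2G\,2^{-q}\le1/8$, labelings can be selected that put the members of $H$ in distinct cells.

Condition on groups and labels of $H$ for which this is possible, and fix such a selection. The members of $L$ still fall independently and uniformly into the $b$ cells.

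*Choosing moves.* We assign moves as follows.

- For $j\in H_1$, choose $c_j=2^l$ with $y_j\le c_j<2y_j$. By (8), $l\le q$. Give the cell of $j$ the move $u^l$, and give $c_j$ compensating cells the move $-2^{-l}u^l$.
- For $j\in H_2$, put $c_j=1$. Give the cell of $j$ the move $\mathbf 1$ if $a_j\ge0$ and $-\mathbf 1$ otherwise. Give one compensating cell the opposite move.

Since $\sum_Hc_j\le2\kappa$, at most $4\kappa\le b/2$ cells are needed, and we take them all distinct. From the remaining cells, form $b/4$ disjoint pairs and give any others the zero move. These choices are made without looking at the cells of $L$.

For a pair $(S,S')$, let $Y=\sum_{j\in S}a_j-\sum_{j\in S'}a_j$. Give its cells the moves $\mathbf 1$ and $-\mathbf 1$, in the order that contributes $|Y|$. Let $\Gamma$ be the sum of $|Y|$ over all pairs, and let $\Xi$ be the contribution of the members of $L$ in unpaired cells. For $j\in H_1$ we have $a_j>0$ and $\min\{c_j,U_j\}\ge y_j$. The resulting displacement therefore satisfies

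$$a^\top\hat y\ge\sum_{j\in H_1}a_jy_j+\sum_{j\in H_2}|a_j|+\Xi+\Gamma.\tag{10}$$

If $V=0$, comparison with (9) finishes the proof. Assume $V>0$.

*Estimating $\Xi+\Gamma$.* We have $\Xi=\sum_{i\in L}a_i\xi_i$ with independent $\xi_i$. The compensating cells ensure $\mathsf E\xi_i=0$, and

$$\mathsf E\xi_i^2\le\frac1b\sum_{j\in H}(c_j^2+c_j)\le\frac{8\kappa^2}b\le\frac\kappa{216}.$$

Changing the cell of $i\in L$ changes $\Gamma$ by at most $2|a_i|$. The Efron–Stein inequality for bounded differences gives $\operatorname{Var}\Gamma\le\frac14\sum_L(2a_i)^2=V^2\le V^2\kappa/256$. The standard deviation of $\Xi+\Gamma$ is thus at most $(\frac1{14}+\frac1{16})V\sqrt\kappa<V\sqrt\kappa/7$.

Each $Y$ is a sum of independent symmetric terms, with $\mathsf EY^2=\omega^2:=2V^2/b$ and $\mathsf EY^4\le\theta^2\omega^2+3\omega^4$. Put $W=\theta+\sqrt3\,\omega$. Hölder's inequality yields

$$\mathsf E|Y|\ge(\mathsf EY^2)^{3/2}(\mathsf EY^4)^{-1/2}\ge\omega^2/W.$$

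Summing over the $b/4$ pairs,

$$\mathsf E\Gamma+\frac{\kappa\theta}2\ \ge\ \frac{V^2}{2W}+\frac{\kappa W}2-\frac{\kappa V}2\sqrt{\frac6b}\ \ge\ V\sqrt\kappa\Big(1-\frac12\sqrt{\frac{6\kappa}b}\Big)\ \ge\ \frac34V\sqrt\kappa.$$

By Chebyshev's inequality, $\Xi+\Gamma\ge\frac14V\sqrt\kappa-\frac12\kappa\theta$ except with probability $4/49<1/8$. In that case (9) and (10) give $a^\top\hat y\ge a^\top y$. The two failure probabilities sum to at most $1/4$. □

The algorithm proceeds in *rounds*, each consisting of Steps 1–3.

**Step 0:** Set $\lambda=\frac12\mathbf 1$.

**Step 1:** Draw $3d$ independent schemes for the current $\lambda$. Find the solution $\mathbf z$ over $Z\cap R(A_1)\cap\dots\cap R(A_{3d})$ by the procedure of Section 3.1, which solves only masters (6) with $|\mathcal T'|\le6d^2$. If the intersection is empty, declare (3) infeasible and stop.

**Step 2:** If $F(\mathbf z)\le0$, return $\mathbf x$ and stop.

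**Step 3:** Replace $\lambda$ by

$$\lambda^+=\arg\min\{D(\lambda',\lambda):\ \lambda'\in[0,1]^N,\ F_{\lambda'}(\mathbf z)\ge0\},\tag{11}$$

and go to Step 1.

The feasible set in (11) is a polytope by (4), and it is nonempty because $F(\mathbf z)>0$.

**Theorem 1** *Let $C$ be compact and convex, let $g,X_1,\dots,X_N$ and $-h$ be finite convex functions on $\mathbb R^n$, and let $v$ satisfy (U). For every integer $k\in[1,N]$, the algorithm stops with probability one, and it returns an optimal solution of (3) or correctly declares infeasibility. Every master has size $O(nk\log^3(2k)+n^2)$, and the expected number of masters is $O(n(N/k)\log^2N)$.*

*In particular, for an absolute constant $c$ and any $s$ with $c(n^2+n\log^3N)\le s\le N$, an expected number $O(n^2(N/s)\log^5N)$ of masters of size at most $s$ suffices. All implied constants are absolute.*

**Proof:** Step 1 solves a relaxation of (5), so both possible answers are correct. The size bound follows from Proposition 2.

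We first bound the total change of the weights. Consider any $T$ initial rounds that do not stop, with solutions $\mathbf z^1,\dots,\mathbf z^T$ and weights $\lambda^0,\dots,\lambda^T$. Let $P\subseteq Z$ be the convex hull of these solutions. If (5) has solution $\mathbf z^*$, then every $\mathbf z^t\prec\mathbf z^*$, so every point of $P$ precedes $\mathbf z^*$. Hence $F>0$ on $P$. The same is true if (5) is infeasible.

The function $F_\lambda(\mathbf z)$ is continuous, convex in $\mathbf z$, and quasiconcave in $\lambda$. The minimax theorem of Sion (1958) gives $\max_\lambda\min_PF_\lambda=\min_PF>0$. A maximizer $\lambda^*$ is therefore feasible in all $T$ problems (11). Their first-order optimality conditions give

$$D(\lambda^*,\lambda^t)+D(\lambda^t,\lambda^{t-1})\le D(\lambda^*,\lambda^{t-1}).$$

Since $\varphi'(1/2)=0$ and $\varphi(t)-\varphi(1/2)\le\ln(1/\varepsilon)$ on $[0,1]$, we obtain on every run

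$$\sum_{t=1}^TD(\lambda^t,\lambda^{t-1})\le D(\lambda^*,\lambda^0)\le N\ln(11N).\tag{12}$$

Call a round *short* if it does not stop and $D(\lambda^+,\lambda)<k$. In a short round, move $\lambda^+$ slightly toward weights attaining $F(\mathbf z)>0$. By (4), this produces $\lambda'$ with $F_{\lambda'}(\mathbf z)>0$ and $D(\lambda',\lambda)\le k$. By Proposition 3, an additional independent scheme $A$ would exclude $\mathbf z$ with probability at least $3/4$. Conditionally on all earlier rounds, Proposition 1 now gives

$$\tfrac34\,\mathsf P\{\text{the round is short}\}\le\mathsf P\{\mathbf z\text{ exists and }\mathbf z\notin R(A)\}\le\frac d{3d+1}.$$

Each round is thus short with conditional probability less than $1/2$. By (12), at most $1+N\ln(11N)/k$ rounds are not short. The expected number of rounds is therefore at most $2+2N\ln(11N)/k$. By Proposition 4 below, each round uses $O(n\log N)$ masters in conditional expectation, which proves the bound on their number.

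For the last assertion, take $k$ of order $s/(n\log^3N)$. □

**Remark 1** The work outside the masters is $N\cdot\operatorname{poly}(n,\log N)$ arithmetic operations and function evaluations per master, together with one scalar equation per round. Indeed, (11) is separable with one linear constraint. For a multiplier $\zeta\ge0$, coordinate $j$ minimizes $\varphi(t)-(\varphi'(\lambda_j)+\zeta f_j(\mathbf z))t$ over $[0,1]$, which reduces to a quadratic equation. The resulting value of (4) is monotone in $\zeta$.

### 3.1 A Solution Method for the Relaxation in Step 1

The relaxation in Step 1 is (6) with $\mathcal T'=\mathcal T$. For $\tau\in\mathcal T$, let $R_\tau$ be the closed convex set defined by the constraints of (6) that use $\tau$. We apply the reweighting algorithm of Clarkson (1995) to these sets.

**Step (i)** Give each $\tau\in\mathcal T$ multiplicity one.

**Step (ii)** Form $\mathcal T'$ from $6d^2$ independent draws, with probabilities proportional to the multiplicities, and solve (6). Stop if it is infeasible or if its solution $\mathbf z$ lies in every $R_\tau$.

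**Step (iii)** If the vectors $\tau$ with $\mathbf z\notin R_\tau$ carry at most a fraction $1/(3d)$ of the total multiplicity, double their multiplicities. In either case, go to Step (ii).

**Proposition 4** *Steps (i)–(iii) solve the relaxation, or detect its infeasibility, using at most $6d\ln(N+1)+2$ masters in expectation.*

**Proof:** By Proposition 1 and Markov's inequality, each pass stops or doubles with conditional probability at least $1/2$.

Let $P$ be the convex set of points of $Z$ that precede the solution of the relaxation, or let $P=Z$ if there is none. By Helly's theorem, at most $d$ of the sets $R_\tau$ already have an intersection disjoint from $P$. Every nonfinal $\mathbf z$ lies in $P$ and so violates one of these sets. After $t$ doublings,

$$2^{t/d}\le(N+1)\big(1+1/(3d)\big)^t.$$

Since $\ln2>2/3$, this gives $t\le3d\ln(N+1)$. □

## 4 Lower Bounds for CVaR and HMCR Measures

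Throughout this section the scenarios are equiprobable. Let $K=\{\mathbf x:\rho(X(\mathbf x))\le h(\mathbf x)\}$. For a finite set $\Lambda\subset\mathbb R^N_+$ of *rows*, let $K(\Lambda)$ consist of the points $\mathbf x$ for which some $\eta$ and $\mathbf w\ge\mathbf 0$ satisfy

$$\eta+\beta v^{-1}\Big(\sum_j\pi_jv(w_j)\Big)\le h(\mathbf x),\qquad\sum_ja_j\big(w_j-X_j(\mathbf x)+\eta\big)\ge0\quad(a\in\Lambda).\tag{13}$$

### 4.1 The Tail Refinement Rule

The master of Rysz et al. minimizes $g$ over $C\cap K(\Lambda)$, where the rows are the indicator vectors of a partition. Starting from one block, each iteration turns the tail scenarios at the master solution into singletons. We take the tail to be the scenarios at or above the largest threshold. Ties must be included, since otherwise the refinement can stall, as it would on the following instance.

**Proposition 5** *For every $\alpha$ and $N$, there is a CVaR instance with $n=1$ and affine losses on which the tail refinement rule solves $\lfloor\alpha N\rfloor+1$ masters.*

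**Proof:** Put $N'=\lfloor\alpha N\rfloor+1$, $m=N-N'$, and $\vartheta=(1-\alpha)N-m\in(0,1]$. Take $C=[0,N]$, $g(x)=x$, and $h=m/(m+\vartheta)$. Let $X_j(x)=3^{-j}(j-x)$ for $j<N'$, let $X_{N'}=-N$, and give the other $m$ scenarios loss $1$. On $C$, the largest threshold is $\max_{j\le N'}X_j$, and

$$\rho(X)=\big(m+\vartheta\max_{j\le N'}X_j\big)/(m+\vartheta).$$

We claim that master $i+1$ has solution $x=i$, for $0\le i<N'$. Inductively, the scenarios split off so far are $1,\dots,i$ and, if $i\ge1$, those with loss $1$. The remaining block contains $N'$, so its total loss is negative. Thus $x=i$ satisfies (13) with $\eta=0$ and $\mathbf w$ the indicator of the unit losses. If $i\ge1$, the singleton rows imply $(m+\vartheta X_i(x))/(m+\vartheta)\le h$, that is, $x\ge i$.

For $i<N'-1$, the unique largest of $X_1(i),\dots,X_{N'}(i)$ is $X_{i+1}(i)>0$. Hence $x=i$ is infeasible and scenario $i+1$ is split off next. The point $x=N'-1$ is feasible. □

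### 4.2 Arbitrary Aggregation Rules

An *$s$-row method* knows $\rho$, $h$, and the losses, and may use unlimited computation and randomization. In each iteration it chooses at most $s$ rows $\Lambda$ and a convex set $R\supseteq K(\Lambda)$. It is told the optimal value and all optimal solutions of the master $\min\{g(\mathbf x):\mathbf x\in C\cap R\}$. It has no other access to $g$ and $C$, and its final answer must be correct with probability one.

For CVaR, the algorithm of Section 3 with masters of size at most $s$ is such a method. Take for $\Lambda$ the coefficient vectors of the loss aggregates in Proposition 2, together with $\pi$. For each constraint $F_\lambda\le0$ of the master, $(\lambda_j\pi_j)_j$ is a nonnegative combination of these rows, so (13) implies that constraint.

**Theorem 2** *Let $s\ge1$ be an integer. In each of the following cases there are convex losses on $N$ equiprobable scenarios and an affine $h$ such that every $s$-row method, for some convex $g$ and polytope $C$, solves at least the stated number of masters in expectation:*

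*(a) $N\min\{\alpha/(4s),(1-\alpha)/2\}$, for CVaR with $n=2$;*

*(b) $\alpha N/4$, for HMCR of order $p>1$ with $n=3$, provided that $N>\beta^p$ and $s\le\alpha N/4$.*

Unused variables extend both bounds to larger $n$. The proof hides a path in a tree, in the tradition of the oracle lower bounds of Nemirovski and Yudin (1983).

**Proposition 6** *Suppose that $K\ne\emptyset$. Consider a complete $2s$-ary tree of depth $H$ in which each nonroot node $\nu$ has a point $\mathbf x_\nu$, a number $\eta_\nu$, and a scenario $j(\nu)$. Assume that:*

*(i) the convex hull of the points on each root-to-leaf path is disjoint from $K$;*

*(ii) $\eta_\nu+\beta v^{-1}\big(\sum_{j\ne j(\nu)}\pi_jv((X_j(\mathbf x_\nu)-\eta_\nu)_+)\big)<h(\mathbf x_\nu)$;*

*(iii) $0<X_{j(\nu)}(\mathbf x_\nu)-\eta_\nu<\eta_\nu-X_{j(\nu')}(\mathbf x_\nu)$ for every sibling $\nu'$ of $\nu$.*

*Then every $s$-row method needs at least $(H+1)/2$ masters in expectation for some convex $g$ and polytope $C$.*

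**Proof:** For some $\gamma>0$, inequalities (ii) and (iii) persist on the closed ball of radius $\gamma$ about each $\mathbf x_\nu$. Call $\nu$ *safe* for a master if $R$ contains this ball. For $\mathbf x$ in the ball, take $\eta=\eta_\nu$, $w_{j(\nu)}=0$, and $w_j=(X_j(\mathbf x)-\eta)_+$ otherwise. The first inequality of (13) holds by (ii). By (iii), a row $a$ can fail only if $a_{j(\nu)}>a_{j(\nu')}$ for all siblings $\nu'$. Each row therefore affects at most one child of a node, and at least half of the children of every nonleaf node are safe.

Choose a path uniformly at random, with points $\mathbf x^1,\dots,\mathbf x^H$. Fix a point $\mathbf x^{H+1}\in K$ independently of the path. Let $\Delta>0$ bound the diameter of the set of all tree points and $\mathbf x^{H+1}$, and let $\Theta>1+\Delta/\gamma$. For $H'\in\{H,H+1\}$, define

$$C=\operatorname{conv}\{\mathbf x^1,\dots,\mathbf x^{H'}\},\qquad g(\mathbf x)=\min\Big\{\sum_{l\le H'}\mu_l\Theta^l:\ \mu\ge0,\ \sum_l\mu_l=1,\ \sum_l\mu_l\mathbf x^l=\mathbf x\Big\}.$$

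This $g$ is polyhedral on $C$ and extends to a finite convex function on $\mathbb R^n$. Problem (3) is infeasible for $H'=H$ by (i), and feasible for $H'=H+1$.

Suppose that the path node at depth $i$ is safe. Let $\mu$ represent a point $\mathbf x\in R$ and put mass $\delta>0$ on indices above $i$. Moving this mass to $i$ gives coefficients $\tilde\mu$ and a point $\tilde{\mathbf x}$ with $\|\tilde{\mathbf x}-\mathbf x\|\le\delta\Delta$. With $t=\delta\Delta/\gamma$, the coefficients $(\tilde\mu+te_i)/(1+t)$ represent

$$\frac1{1+t}\,\mathbf x+\frac t{1+t}\Big(\mathbf x^i+\frac{\tilde{\mathbf x}-\mathbf x}t\Big)\in R.$$

Their cost is lower than that of $\mu$ by at least $\delta\Theta^i(\Theta-1-\Delta/\gamma)>0$. The answer to the master thus depends only on the first $i$ nodes, and it is the same for both values of $H'$.

Fix the random choices of the method and take $H'=H$. After each master is chosen, reveal new path nodes until a safe one appears. If none does, set the revealed depth to $H+1$. Until this happens, the method cannot distinguish the feasible instance from the infeasible one, so it cannot stop. The unrevealed part of the path remains uniform, so each master increases the revealed depth by at most $2$ in conditional expectation. The expected number of masters is therefore at least $(H+1)/2$. Averaging gives a fixed path with this property. □

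**Proof of Theorem 2(a):** Let $H=\lfloor N\min\{\alpha/(2s),1-\alpha\}\rfloor$. We may assume $H\ge1$. Put $Q(\mathbf x)=x_1^2-x_2$ and $h=0$.

We construct nested open intervals, starting with $(-1,1)$ at the root. At depth $i$, choose $2s$ distinct centers $c_\nu$ in each parent interval. Choose smooth functions $\chi_{i,1},\dots,\chi_{i,2s}:\mathbb R\to[0,1]$ with disjoint compact supports, such that $\chi_{i,a}=1$ near the center of every $a$-th child at this depth. Put $\psi_{i,a}=\delta_i(3\chi_{i,a}-2)$, with $\delta_i>0$ so small that $|\psi_{i,a}''|\le2$. Then choose a radius $r_i>0$ with $r_i^2<\beta\delta_i/N$. Take it small enough that the intervals $(c_\nu-r_i,c_\nu+r_i)$ are disjoint, lie in their parents, and have the corresponding $\chi_{i,a}$ equal to $1$ throughout.

Use the $2sH$ convex losses $Q(\mathbf x)+\psi_{i,a}(x_1)$, indexed by $(i,a)$. Give loss $Q(\mathbf x)$ to the remaining scenarios, of which there are at least $(1-\alpha)N$. Taking $x_2$ large shows that $K\ne\emptyset$. Let $\bar\delta=(\beta/N)\sum_i\delta_i$. For an $a$-th child $\nu$ at depth $i$, set

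$$j(\nu)=(i,a),\qquad\mathbf x_\nu=(c_\nu,\ c_\nu^2+\bar\delta-r_i^2),\qquad\eta_\nu=Q(\mathbf x_\nu)=r_i^2-\bar\delta.$$

Condition (iii) reads $0<\delta_i<2\delta_i$. At any point, at most one function $\psi_{l,a}$ of each depth $l$ is positive. The left side of (ii) is therefore at most $r_i^2-\beta\delta_i/N<0$.

For (i), recall that CVaR dominates every convex combination of losses whose coefficients are at most $\beta/N$. Put coefficient $\beta/N$ on each of the $H$ scenarios of a path, and spread the rest over the scenarios with loss $Q$. This is possible by the choice of $H$. The combination is convex and equals $Q+\bar\delta$ for $x_1$ near the center $c$ of the path's leaf. Its tangent plane there gives

$$\rho(X(\mathbf x))\ge2cx_1-c^2-x_2+\bar\delta.$$

At a path node $\nu$ of depth $i$, the right side equals $r_i^2-(c_\nu-c)^2>0$. It is thus positive on the hull of the path, and Proposition 6 applies. □

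**Proof of Theorem 2(b):** Reserve $\lceil(1-\alpha)N\rceil$ scenarios with constant losses, one equal to $1$ and the others equal to $0$. Call the remaining $\lfloor\alpha N\rfloor$ scenarios *free*.

Consider a loss vector $y$ with these constants and with all free entries below $1$. Let $\Phi(y,\eta)=\eta+\beta\big(\mathsf E(y-\eta)_+^p\big)^{1/p}$. Since $\beta N^{-1/p}<1$, we have $\Phi(y,\eta)<1$ for $\eta$ slightly below $1$. For $\eta\ge1$ we have $\Phi(y,\eta)=\eta$, and for $\eta<0$ we have $\Phi(y,\eta)\ge|\eta|/B$, where $B=(\beta^{1-1/p}-1)^{-1}$. All thresholds therefore lie in $(-B,1)$. Let $\eta(y)$ be the largest.

The convex function $\Phi$ is differentiable at $(y,\eta(y))$. Hence $\rho$ is differentiable at $y$, and its $j$-th partial derivative is a positive multiple of $(y_j-\eta(y))_+^{p-1}$. By convexity, the gradient is continuous on these vectors. We use the following consequence.

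(P) *Raising a free entry from below $\eta(y)$ to $\eta(y)$ changes neither $\rho$ nor its gradient, and the derivative in that entry remains zero. Raising the entry further strictly increases $\rho$.*

The first assertion holds because $\eta(y)$ remains a threshold. For the second, $\Phi$ strictly increases at every $\eta\le\eta(y)$, and it already exceeds $\rho(y)$ at every larger $\eta$.

Let $H=\lfloor\alpha N\rfloor-2s+1>\alpha N/2$ and $\ell=-2B-1$. To each node $\nu$ we assign a closed interval $I_\nu$ with center $c_\nu$, the point $\xi_\nu=(c_\nu,c_\nu^2)$, and an affine map $Y^\nu:\mathbb R^2\to\mathbb R^N$. This map has the reserved constants as entries, and its free entries are below $1$ on the parabola $x_2=x_1^2$. Nonroot nodes also receive a height $u_\nu$. We maintain the following invariant: the tangent plane of $\rho\circ Y^\nu$ at $\xi_\nu$ exceeds $u_\mu$ at $\xi_\mu$ for every nonroot $\mu$ on the path to $\nu$, including $\nu$. At the root, take the interval $[-1,1]$ and set all free entries to $\ell$.

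Given $\nu$ of depth less than $H$, choose $2s$ disjoint nondegenerate child intervals in $I_\nu\setminus\{c_\nu\}$. Place them so close to $c_\nu$ that the inequalities of the invariant also hold for the tangent plane of $\rho\circ Y^\nu$ at each child point $\xi_{\nu'}$. Give the children distinct free scenarios $j(\nu')$ not used on the path to $\nu$. The choice of $H$ permits this.

For a child $\nu'$, put $\eta_{\nu'}=\eta(Y^\nu(\xi_{\nu'}))$. Obtain $Y^{\nu'}$ from $Y^\nu$ by replacing entry $j(\nu')$ with

$$A_{\nu'}(x_1,x_2)=a+M(2c_{\nu'}x_1-c_{\nu'}^2-x_2).$$

On the parabola this equals $a-M(x_1-c_{\nu'})^2$. First choose $M>0$ so that $1-M(x_1-c_{\nu'})^2\le\ell$ outside $I_{\nu'}$. By (P), the choice $a=\eta_{\nu'}$ leaves the tangent plane at $\xi_{\nu'}$ unchanged. A slightly larger $a<1$ preserves the earlier inequalities and strictly increases the risk. Choose

$$\rho(Y^\nu(\xi_{\nu'}))<u_{\nu'}<\rho(Y^{\nu'}(\xi_{\nu'})).\tag{14}$$

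This establishes the invariant for $\nu'$.

Now put $h(\mathbf x)=x_3$ and $\mathbf x_\nu=(\xi_\nu,u_\nu)$. For a free scenario $j$, let $X_j$ be the maximum of $\ell$ and all $A_\nu$ with $j(\nu)=j$. These losses are convex, and $K\ne\emptyset$. For every leaf $\nu$ we have $X\ge Y^\nu$, so the invariant gives (i).

If $\mu$ is not on the path to $\nu'$, then $c_{\nu'}\notin I_\mu$ and $A_\mu(\xi_{\nu'})\le\ell<\eta_{\nu'}$. Consequently, the left side of (ii) at a child $\nu'$ of $\nu$ equals $\rho(Y^\nu(\xi_{\nu'}))$, and (14) gives (ii). At $\mathbf x_{\nu'}$, the loss of $j(\nu')$ exceeds $\eta_{\nu'}$ by an amount in $(0,B+1)$. The scenarios of its siblings have loss $\ell<\eta_{\nu'}-(B+1)$. This is (iii), and Proposition 6 completes the proof. □

## 5 Conclusions

For arbitrary convex losses and deutilities satisfying (U), masters of size $s$ in the range of Theorem 1 suffice for exact solution in $O(n^2(N/s)\log^5N)$ expected iterations. For CVaR with fixed $\alpha$ and fixed $n\ge2$, no $s$-row method improves this by more than a polylogarithmic factor. For HMCR measures with $n\ge3$, every such method with at most $\alpha N/4$ rows needs linearly many iterations in the worst case.

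These results concern the number and size of masters. The constants are large, and we make no claim about practical running times. It remains open to find the best dependence on $n$, to remove the randomization, and to determine what linear aggregates of losses can achieve for log-exponential measures.

## References

Bregman, L. M. (1967) "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, **7** (3), 200–217.

Charikar, M., Chen, K., and Farach-Colton, M. (2004) "Finding frequent items in data streams," *Theoretical Computer Science*, **312** (1), 3–15.

Clarkson, K. L. (1995) "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, **42** (2), 488–499.

Espinoza, D. and Moreno, E. (2014) "A primal-dual aggregation algorithm for minimizing conditional value-at-risk in linear programs," *Computational Optimization and Applications*, **59** (3), 617–638.

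Forcier, M. and Leclère, V. (2022) "Generalized adaptive partition-based method for two-stage stochastic linear programs: Geometric oracle and analysis," *Operations Research Letters*, **50** (5), 452–457.

Fredman, M. L., Komlós, J., and Szemerédi, E. (1984) "Storing a sparse table with O(1) worst case access time," *Journal of the ACM*, **31** (3), 538–544.

Gärtner, B. and Welzl, E. (2001) "A simple sampling lemma: Analysis and applications in geometric optimization," *Discrete & Computational Geometry*, **25** (4), 569–590.

Gruntkowska, K., Li, H., Rane, A., and Richtárik, P. (2025) "The ball-proximal (='broximal') point method: a new algorithm, convergence theory, and applications," arXiv:2502.02002.

Krokhmal, P. (2007) "Higher moment coherent risk measures," *Quantitative Finance*, **7** (4), 373–387.

Künzi-Bay, A. and Mayer, J. (2006) "Computational aspects of minimizing conditional value-at-risk," *Computational Management Science*, **3** (1), 3–27.

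Nemirovski, A. S. and Yudin, D. B. (1983) *Problem Complexity and Method Efficiency in Optimization*, Wiley, New York.

Rysz, M., Vinel, A., Krokhmal, P., and Pasiliao, E. L. (2015) "A scenario decomposition algorithm for stochastic programming problems with a class of downside risk measures," *INFORMS Journal on Computing*, DOI:10.1287/ijoc.2014.0635.

Sion, M. (1958) "On general minimax theorems," *Pacific Journal of Mathematics*, **8** (1), 171–176.

Song, Y. and Luedtke, J. (2015) "An adaptive partition-based approach for solving two-stage stochastic programs with fixed recourse," *SIAM Journal on Optimization*, **25** (3), 1344–1367.

Vinel, A. and Krokhmal, P. (2015) "Certainty equivalent measures of risk," *Annals of Operations Research*, DOI:10.1007/s10479-015-1801-0.
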